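# Sharp Limits on the Almost Sure Stability of Rényi Information Estimators

Claude

*Autonomous unpublished manuscript*

## Abstract

The stability of the rank-based information estimator REGO was measured by the largest change that one added observation can cause. This change was shown to be $O(n^{-\alpha})$ almost surely, and $O(1/n)$ was described as the best possible order. We determine the actual limits for deterministic estimators that ignore the order of the sample. They lie below $1/n$. On Gaussian copulas, for $0<\alpha\le1$, a consistent estimator with almost sure stability $O(n^{-3/2}\log^a n)$ exists if and only if $a>4$. The lower bound holds along every regular one-parameter family. Over all densities with finite information, stability $O(\delta_n)$ is attainable if and only if $\sum\delta_n=\infty$, provided that $\delta_n\ge n^{-\beta}$ for some $\beta<3/2$. In any model of densities, an error rate $n^{-\rho}$ can be converted into stability $n^{-1-\rho}$, up to logarithmic factors.

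## 1 Introduction

An estimate of dependence should not react strongly to a single observation. Póczos, Kirshner and Szepesvári (2010) quantified this for REGO, their estimator of the Rényi information of order $\alpha$. They drew a sample of size $n$, added an arbitrary point, and bounded the change $\Delta_n$ in the estimate. For minimal spanning trees and $\alpha<1$, their Proposition 3 gives $\Delta_n=O(n^{-\alpha})$ almost surely. They also remarked that Tukey's criterion, $\Delta_n=O(1/n)$, cannot be improved in general.

We ask how far that proposition can be improved by changing the estimator. The order $1/n$ is a real barrier in the worst case and in expectation. In the almost sure sense it is not. We construct a deterministic function of the ranks that is strongly consistent for every density with finite information, and that has $\Delta_n=O(1/(n\log n))$ almost surely for each such density. Smaller models allow polynomial gains.

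Our main result identifies where these gains stop. The error of a consistent estimator is at most $\sum_{m\ge n}\Delta_m$, so in a parametric model one might expect a limit near $n^{-3/2}$. An estimator that uses the order of the observations can come within a factor $\sqrt{\log\log n}$ of this. We show that an estimator that ignores the order must lose more than a factor $\log^4n$, and that the exponent 4 is exact on Gaussian copulas. The proof bounds from below the probability that a growing sample visits a sensitive configuration, using an isoperimetric inequality and an energy estimate.

Section 2 defines the problem and reviews related work. Section 3 describes the construction. Section 4 proves the lower bound, the matching upper bound, and the nonparametric results. Section 5 discusses what they say about robustness.

## 2 Problem Setup

Let $\mathbf X_1,\mathbf X_2,\ldots\in\mathbb R^d$, $d\ge2$, be i.i.d. with a law $P$ that has a density, and let $c$ be its copula density. For $\alpha>0$, the Rényi information is
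$$I_\alpha(P)=\frac1{\alpha-1}\log\int c^\alpha\quad(\alpha\ne1),\qquad I_1(P)=\int c\log c .$$
A *model* is a set of such laws on which $I_\alpha$ is finite.

An *estimator* is a sequence of Borel functions $T_n:(\mathbb R^d)^n\to\mathbb R$, **each invariant under permutations of the observations**. It uses no external randomness. It is *rank-based* if it depends only on the coordinatewise ranks, as REGO does. It is *consistent* on a model if $T_n\to I_\alpha(P)$ in probability for every $P$ in the model, and *strongly consistent* if the convergence is almost sure. Define
$$\Delta_n=\Delta_n(T)=\sup_{\mathbf y\in\mathbb R^d}\big|T_{n+1}(\mathbf X_{1:n},\mathbf y)-T_n(\mathbf X_{1:n})\big| .$$
This supremum is universally measurable, and we work with completed measures. Given positive numbers $\delta_n$, we call $T$ *$\delta_n$-stable* on a model if $\limsup\Delta_n/\delta_n<\infty$ almost surely for every $P$ in the model.

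If $T$ is consistent, telescoping along an almost surely convergent subsequence gives
$$|T_n-I_\alpha(P)|\le\sum_{m\ge n}\Delta_m\quad\text{a.s.}\tag{1}$$

Other work on sensitivity fixes the sample size. Acharya et al. (2018) bound the worst-case sensitivity of discrete entropy estimators, which is $O(\log n/n)$ for the plug-in estimator. Chakraborty, Luo and Barber (2026) prove accuracy lower bounds under worst-case and average-case stability. For a bounded mean their threshold is of order $1/n$. Iverson et al. (2026) study the effect of adversarial changes to a random sample, which is closer to $\Delta_n$. These results do not concern the almost sure behavior of the whole sequence $(\Delta_n)$, for which we know of no earlier sharp bound.

Below, $C$ denotes a positive constant that may change between occurrences and does not depend on the sample size.

## 3 The Algorithm

Let
$$\tau_n=\binom n2^{-1}\sum_{s<t}\operatorname{sign}\big((X_{s1}-X_{t1})(X_{s2}-X_{t2})\big)$$
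be Kendall's tau of the first two coordinates, and let $\tau_\infty$ be its mean. We stabilize $\tau$, or any other estimator $S$, in two steps. Fix $0<\varepsilon\le1/12$.

### 3.1 Step 1: Rounding on Shifted Grids

Let $J_j$ be the power of two in $[j^{2+4\varepsilon},2j^{2+4\varepsilon})$, and put
$$b_j=2^{-j/2}j^{\varepsilon},\qquad\gamma_j=2^{-j/2}j^{-1-\varepsilon}.$$
We use only $j\ge j_0$, with $j_0$ so large that $J_j\le2^j$ from then on. The *knots of level $j$* are the integers $t=2^j(1+i/J_j)$, $0\le i<J_j$. To such a knot attach a grid and a rounding map,
$$\Lambda_t=b_j(i+J_j\mathbb Z),\qquad R_t(u)=\max\{z\in\Lambda_t:z\le u\}.$$
The grids of level $j$ partition $b_j\mathbb Z$.

To stabilize $\tau$, put $Q_t=R_t(\tau)$. To stabilize $S$, choose scales $A_j>0$ with $A_{j+1}/A_j$ bounded away from zero and infinity, and put
$$Q_t=A_j\big[R_t(\tau+S/A_j)-R_t(\tau)\big].\tag{2}$$
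In both cases $Q_t$ can be evaluated on samples of any size. In (2) we have $|Q_t-S|\le A_jJ_jb_j$.

**Rationale** A rounded statistic ignores an added point unless the statistic is close to the grid. Kendall's tau has a spread-out distribution under every density, so adding it makes this event unlikely.

### 3.2 Step 2: Interpolation in the Sample Size

Write $t^-$ and $t^+$ for the knots before and after $t$. On a sample of size $n\in[t,t^+]$, output
$$\frac{t^+-n}{t^+-t}\,Q_t+\frac{n-t}{t^+-t}\,Q_{t^+}.\tag{3}$$
Before the first knot, output zero. We denote the resulting estimators by $\tilde\tau$ and $\tilde S$. The first is rank-based, and so is the second if $S$ is.

**Rationale** Any single grid fails when the limit of the statistic is near one of its points. At each level, however, only one grid can be that near the limit, and it is used only briefly.

**Previous work** Rounding with a random offset is a standard way to make algorithms replicable (Impagliazzo et al., 2022). It requires a random seed that stays fixed when the data change. We have no such seed, so we let the offset cycle with $n$. Estimating the information of a Gaussian copula through rank correlations was studied by Singh and Póczos (2017).

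## 4 Theory

We first prove the lower bound. We then show that the algorithm attains its exponent, and finally treat arbitrary densities.

### 4.1 The lower bound

Call $(P_\theta)$ a *regular curve* if $\theta$ ranges over a nondegenerate compact interval, $I_\alpha(P_\theta)=\theta$, and the densities satisfy $\|\sqrt{p_\theta}-\sqrt{p_{\theta'}}\|_2\le L|\theta-\theta'|$ for some $L$.

**Theorem 1.** *No consistent estimator is $n^{-3/2}\log^4n$-stable on a regular curve.*

The estimator need not be rank-based. The proof uses no property of $I_\alpha$, so the theorem holds for any real parameter. We need three lemmas. The first makes stability locally uniform.

**Lemma 1.** *Let a model carry a complete metric in which convergence implies convergence in total variation. If $T$ is $\delta_n$-stable on it, then there are an integer $N$ and a nonempty open set of laws on which*
$$P(\Delta_m\le N\delta_m\text{ for all }m\ge N)\ge0.99.\tag{4}$$

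*Proof.* The probability in (4) is an infimum of probabilities of events involving finitely many observations, and each of these is continuous in $P$. Hence the laws satisfying (4) form a closed set. These sets cover the model as $N$ varies, so Baire's theorem applies. □

The second lemma is a one-sided isoperimetric inequality of the type due to Talagrand (1993) and Bobkov and Götze (1999). We include the tensorization proof of the latter authors. Write $\mathbf x^{i,\mathbf y}$ for the sample $\mathbf x$ with its $i$th point replaced by $\mathbf y$, and put
$$D_if(\mathbf x)^2=\int\big(f(\mathbf x^{i,\mathbf y})-f(\mathbf x)\big)_+^2\,dP(\mathbf y),\qquad Df=\Big(\sum_i(D_if)^2\Big)^{1/2}.$$

**Lemma 2.** *For measurable $f:(\mathbb R^d)^m\to[0,1]$, under $P^m$ we have $\operatorname{Var}f\le\sqrt2\,\mathbb E\,Df$.*

*Proof.* Let $\psi(u)=u(1-u)$, so that $\psi(\mathbb Ef)=\mathbb E\psi(f)+\operatorname{Var}f$. It suffices to prove
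$$\psi(\mathbb Ef)\le\mathbb E\sqrt{\psi(f)^2+2(Df)^2}.$$
Suppose $m=1$. Then $\psi(f)\le1/4$ and $Df\le1$, so the square root is at least $\psi(f)+(Df)^2$. Also $\mathbb E(Df)^2=\operatorname{Var}f$, which proves this case.

For $m>1$, let $\mathbb E'$ integrate out the first $m-1$ points, and apply the case $m=1$ to $g=\mathbb E'f$. By induction,
$$\psi(g)\le\mathbb E'\Big(\psi(f)^2+2\sum_{i<m}(D_if)^2\Big)^{1/2}.$$
By convexity, $D_mg\le\mathbb E'D_mf$. The triangle inequality in $\mathbb R^2$ combines the two bounds. □

For a real random variable $Y$ and $0<p\le1/2$, define its *spread*
$$w(Y,p)=\sup\{b-a:\ \mathbb P(Y\le a)\ge p,\ \mathbb P(Y\ge b)\ge p\}.$$
It is nonnegative and nonincreasing in $p$. The third lemma is the source of the exponent 4.

**Lemma 3.** *There are absolute constants $\eta_0,C>0$ with the following property. For any law, estimator, $n\ge1$ and $\delta>0$, let $\eta=\mathbb P(\max_{n\le m<2n}\Delta_m>\delta)$. If $\eta\le\eta_0$, then*
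$$\frac1n\sum_{m=n}^{2n-1}w(T_m,0.3)\le C\delta\big(\sqrt n+n\eta^4\big).$$

*Proof.* Assume $\eta\le1/40$. Call a sample of size $m\in[n,2n)$ *bad* if $\Delta_m>\delta$ on it. This property does not depend on the order of the sample.

*Step 1: a function of small energy.* For $n\le m\le2n$ and a sample $\mathbf x$ of size $m$, let $v_m(\mathbf x)$ be the fraction of its $m!$ orderings that have a bad initial segment. The whole sample counts as an initial segment. Then $v_m$ is symmetric, equals 1 on bad samples, and has expectation at most $\eta$. Conditioning on the last point of the ordering gives
$$v_{m+1}(\mathbf x)\ge\frac1{m+1}\sum_{i=1}^{m+1}v_m(\mathbf x\text{ without its }i\text{th point}).$$
Put $U_m=1-v_m(\mathbf X_{1:m})$. The last display and exchangeability give $\mathbb E\,U_mU_{m+1}\ge\mathbb E\,U_{m+1}^2$. Therefore
$$e_m:=\mathbb E(U_{m+1}-U_m)^2\le\mathbb E\,U_m^2-\mathbb E\,U_{m+1}^2,$$
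and summing yields
$$\sum_{m=n}^{2n-1}e_m\le1-\mathbb E\,U_{2n}^2\le2\eta.\tag{5}$$

*Step 2: the spread is rarely large.* Let $G=160\,\delta\sqrt n$, and let $\mathcal W$ be the set of $m\in[n,2n)$ with $w(T_m,1/4)>G$. Fix $m\in\mathcal W$. Choose $a,b$ with $b-a>G$ such that $\{T_m\le a\}$ and $\{T_m\ge b\}$ both have probability at least $1/4$.

Let $\varphi$ be 0 below $a$, 1 above $b$, and linear in between. Let $\chi(u)=\min(1,2-2u)$, and put $f=\varphi(T_m)\chi(v_m)$. Since $\mathbb P(v_m>1/2)\le2\eta$,
$$\operatorname{Var}f\ge\mathbb P(f=0)\,\mathbb P(f=1)\ge\tfrac14\big(\tfrac14-2\eta\big)\ge\tfrac1{20}.$$

For $\mathbf x'=\mathbf x^{i,\mathbf y}$ we claim that
$$f(\mathbf x')-f(\mathbf x)\le\frac{2\delta}G+\big(\chi(v_m(\mathbf x'))-\chi(v_m(\mathbf x))\big)_+.\tag{6}$$
If $\mathbf x'$ is bad, then $f(\mathbf x')=0$. If $\mathbf x$ is bad, then $f(\mathbf x)=\chi(v_m(\mathbf x))=0$. In both cases (6) is immediate. Suppose neither is bad. The samples $(\mathbf x,\mathbf y)$ and $(\mathbf x',\mathbf x_i)$ agree up to order, so $|T_m(\mathbf x)-T_m(\mathbf x')|\le2\delta$, and (6) follows.

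The last term of (6) is at most
$$2\,\mathbb I_{\{v_m(\mathbf x)>1/2\}}\,|v_m(\mathbf x')-v_m(\mathbf x)|.$$
When $(\mathbf x,\mathbf y)\sim P^{m+1}$, comparing both values with $v_{m+1}(\mathbf x,\mathbf y)$ shows that $\mathbb E(v_m(\mathbf x')-v_m(\mathbf x))^2\le4e_m$. Lemma 2 and the Cauchy–Schwarz inequality now give
$$\frac1{20}\le\sqrt2\Big(\frac{2\delta\sqrt m}G+2\sqrt{2\eta}\,\sqrt{4me_m}\Big)\le\frac1{40}+12\sqrt{n\eta e_m}.$$
Thus $n\eta e_m\ge480^{-2}$ for every $m\in\mathcal W$. By (5),
$$|\mathcal W|\le2\cdot480^2\,n\eta^2.\tag{7}$$

*Step 3: the spread is never very large.* Choose $\eta_0\le1/40$ so that (7) implies $|\mathcal W|<n$. Each $m\in\mathcal W$ is then within distance $|\mathcal W|$ of some $m'\in[n,2n)\setminus\mathcal W$. Outside an event of probability $\eta\le0.05$ we have $|T_m-T_{m'}|\le\delta|\mathcal W|$. Hence
$$w(T_m,0.3)\le w(T_{m'},1/4)+2\delta|\mathcal W|\le G+2\delta|\mathcal W|.$$
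For $m\notin\mathcal W$ we have $w(T_m,0.3)\le G$. The sum of the spreads is therefore at most $nG+2\delta|\mathcal W|^2$, and (7) completes the proof. □

*Proof of Theorem 1.* Suppose such an estimator exists. Call $[2^j,2^{j+1})$ block $j$, and put $\delta_m=2^{-3j/2}j^4$ on it. By Lemma 1, (4) holds on a nondegenerate interval $\Theta'$ of parameters. Define
$$F_j=\{\Delta_m>N\delta_m\text{ for some }m\text{ in block }j\},\qquad\eta_j(\theta)=P_\theta(F_j).$$
We will find $\theta^*\in\Theta'$ at which, almost surely, some $F_j$ with $2^j\ge N$ occurs. This contradicts (4).

*One block.* Let $j$ be large and let $m$ be in block $j$. For $\theta\in\Theta'$, let $\mu_m(\theta)$ be a median of $T_m$ under $P_\theta$. By (1) and (4), there is a constant $C_1$ such that
$$|\mu_m(\theta)-\theta|\le r_j:=C_12^{-j/2}j^4.$$
Put $h_j=2^{-j/2}/(20L)$. Squared Hellinger distance is subadditive over products, so $|\theta-\theta'|\le h_j$ implies
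$$\mathrm{TV}(P_\theta^m,P_{\theta'}^m)\le L\sqrt m\,h_j<0.1.$$
Writing $w_\theta$ for the spread under $P_\theta$, we get for such pairs
$$|\mu_m(\theta')-\mu_m(\theta)|\le w_\theta(T_m,0.4)\le w_{\theta'}(T_m,0.3).\tag{8}$$

Take any closed interval of length $4r_j$ in $\Theta'$. Divide it by points $\theta_0<\dots<\theta_M$, including its endpoints, into $M\le5r_j/h_j$ pieces of length at most $h_j$. By (8),
$$2r_j\le\mu_m(\theta_M)-\mu_m(\theta_0)\le\sum_{i<M}w_{\theta_i}(T_m,0.4).$$
Averaging over $m$, we find a $\theta_i$ at which the block average of $w_{\theta_i}(T_m,0.4)$ is at least $0.4h_j$. By (8) and Lemma 3, every $\theta\in\Theta'$ within $h_j$ of $\theta_i$ satisfies either $\eta_j(\theta)>\eta_0$ or
$$0.4\,h_j\le CN\big(2^{-j}j^4+2^{-j/2}j^4\eta_j(\theta)^4\big).$$
For large $j$, both cases give $\eta_j(\theta)\ge1/(Cj)$. So every closed interval of length $4r_j$ in $\Theta'$ contains a closed interval of length $h_j$ on which $\eta_j\ge1/(Cj)$.

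*Many blocks.* Take $j_1$ large and set $j_{i+1}=j_i+\lceil10\log_2j_i\rceil$. Then $4r_{j_{i+1}}\le h_{j_i}$, so the intervals can be nested. At their common point $\theta^*$ we have $\eta_{j_i}(\theta^*)\ge1/(Cj_i)$ for all $i$. Since $j_i=O(i\log i)$,
$$\sum_i\eta_{j_i}(\theta^*)=\infty.$$

*Dependence between blocks.* Work under $P_{\theta^*}$ and let $j<l$. The event $F_j$ depends only on the first $2^{j+1}$ observations, and $F_l$ is invariant under permutations of the first $2^l$. Split those $2^l$ observations into disjoint groups of size $2^{j+1}$. Let $Y$ be the average of the indicator of $F_j$ evaluated on each group. Then
$$\operatorname{Cov}(\mathbb I_{F_j},\mathbb I_{F_l})=\operatorname{Cov}(Y,\mathbb I_{F_l})\le2^{(j+1-l)/2}\sqrt{\eta_j\eta_l}.$$
It follows that $Z_k=\sum_{i\le k}\mathbb I_{F_{j_i}}$ satisfies $\operatorname{Var}Z_k\le C\,\mathbb EZ_k$. By Chebyshev's inequality, $P_{\theta^*}(Z_k=0)\le C/\mathbb EZ_k\to0$. This is the required contradiction. □

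### 4.2 Stability below $1/n$

**Theorem 2.** *Let $d\ge2$ and $0<\alpha\le1$. Consider the model of all densities with a nonsingular Gaussian copula. A consistent $n^{-3/2}\log^an$-stable estimator exists if and only if $a>4$. For $a>4$ it can be chosen rank-based and strongly consistent.*

**Theorem 3.** *Let $d\ge2$ and $\alpha,\rho>0$, and consider any model. Suppose an estimator $S$ has error $O_P(n^{-\rho})$ at every law in the model. Then there is an $n^{-1-\rho}\log^{2\rho+6}n$-stable estimator with error $O(n^{-\rho}\log^{2\rho+4}n)$ almost surely. It is rank-based if $S$ is. Conversely, a consistent $n^{-1-\rho}$-stable estimator has error $O(n^{-\rho})$ almost surely.*

For example, let $d\ge3$, $1/2<\alpha<1$ and $p=d(1-\alpha)$. Pál, Póczos and Szepesvári (2010) show that on Lipschitz copula densities, nearest-neighbor REGO has error $O_P(n^{-\rho})$ with
$$\rho=\min\Big\{\frac{\alpha}{d(1+\alpha)},\ \frac{\min(p,1)}2-\frac pd\Big\}>0.$$
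Theorem 3 keeps this error exponent and gives stability exponent $1+\rho$.

Both theorems rest on the next lemma.

**Lemma 4.** *Let $P$ have a density and let $(s_j)$ be any real sequence. Almost surely, for all large $j$ and every knot $t$ of level $j$, the map $R_t$ is constant on*
$$\{\tau_n+s_j+u:\ t^-\le n\le t^+,\ |u|\le\gamma_j\}.$$

*Proof.* We first check that the U-statistic $\tau_n$ is nondegenerate. Let $(U,V)$ have the copula $K$ of the first two coordinates as its distribution function. The first projection of the kernel is the Lipschitz function $4K(u,v)-2u-2v+1$. The gradient of a Lipschitz function vanishes almost everywhere on a level set. So if the projection were almost surely constant, then $\partial_1K(U,V)=1/2$ almost surely. But $\partial_1K$ is a version of the conditional distribution function of $V$ given $U$, which is continuous in $v$. Hence $\partial_1K(U,V)$ is uniform, a contradiction.

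For a nondegenerate U-statistic of degree two with bounded kernel, the variance is of order $1/n$, and the standardized distribution function is uniformly within $O(n^{-1/2})$ of the normal one (Callaert and Janssen, 1978). So for knots $t$ of level $j$,
$$\sup_z\mathbb P(|\tau_t-z|\le2\gamma_j)\le Cj^{-1-\varepsilon}.\tag{9}$$

Adding any point changes $\tau_n$ by at most $4/(n+1)$, and $(\tau_n)$ is a reverse martingale with limit $\tau_\infty$. Also $t^+-t^-\le C2^j/J_j$. By the maximal Azuma–Hoeffding inequality, the bounds
$$\max_{t^-\le n\le t^+}|\tau_n-\tau_t|\le\gamma_j,\qquad|\tau_t-\tau_\infty|\le b_j/4$$
hold for all knots of level $j$, except with probability $4J_j\exp(-j^{2\varepsilon}/C)$.

Suppose these bounds hold and some $R_t$ is not constant on the stated set. Then $\Lambda_t$ has a point $z$ within $2\gamma_j$ of $\tau_t+s_j$. For large $j$ this forces $|z-\tau_\infty-s_j|<b_j/2$. At most one point of $b_j\mathbb Z$ satisfies this inequality, and it belongs to exactly one grid of level $j$. Thus $z$ and $t$ are nonrandom, and (9) bounds the probability of this event. The failure probabilities are summable in $j$, so the Borel–Cantelli lemma applies. □

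**Lemma 5.** *Let $P$ have a density.*

*(a) Almost surely, $\tilde\tau_n\to\tau_\infty$ and $\Delta_n(\tilde\tau)=O(n^{-3/2}\log^{4+9\varepsilon}n)$.*

*(b) Let $S^{(k)}$ be estimators, $s^{(k)}$ real numbers, and $\mathcal K_j$ nonrandom index sets of bounded size. Suppose that almost surely, uniformly in $k\in\mathcal K_j$ and $2^j-1\le n<2^{j+1}$,*
$$\sup_{\mathbf y}\big|S^{(k)}_{n+1}(\mathbf X_{1:n},\mathbf y)-s^{(k)}\big|=o(A_j\gamma_j).\tag{10}$$
*Then almost surely, uniformly in $k\in\mathcal K_j$ and $2^j\le n<2^{j+1}$,*
$$\big|\tilde S^{(k)}_n-s^{(k)}\big|=O(A_j2^{-j/2}j^{2+5\varepsilon}),\qquad\Delta_n(\tilde S^{(k)})=O(A_j2^{-3j/2}j^{4+9\varepsilon}).$$

*Proof.* We prove (b). Taking $\mathbf y$ to be the next observation shows that (10) also controls the unperturbed estimates. The error bound then follows from $|Q_t-S^{(k)}|\le A_jJ_jb_j$.

Apply Lemma 4 at level $j$ with the shifts $0$ and $s^{(k)}/A_j$, for $k\in\mathcal K_{j-1}\cup\mathcal K_j$. These shifts can be arranged into finitely many sequences. Let $t\le n<t^+$, with $t$ of a large level $j$. By (10) and $4/(n+1)=o(\gamma_j)$, neither $Q_t$ nor $Q_{t^+}$ changes when any point is added to $\mathbf X_{1:n}$. Only the weights in (3) change, so
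$$\Delta_n(\tilde S^{(k)})=\frac{|Q_{t^+}-Q_t|}{t^+-t}\le CA_jJ_jb_j\cdot\frac{J_j}{2^j}.$$
This is the stated bound. Part (a) follows by the same argument, with $A_j=1$ and the shift $0$ alone. □

*Proof of Theorem 2.* For a Gaussian copula with correlation matrix $\Sigma$,
$$I_\alpha=-\tfrac12\log\det\Sigma+\frac{\log\det(\alpha\,\mathrm{Id}+(1-\alpha)\Sigma)}{2(1-\alpha)},$$
where the second term is omitted if $\alpha=1$. Moreover, $\Sigma_{kl}=\sin(\pi\tau_\infty^{kl}/2)$, where $\tau^{kl}$ is Kendall's tau of coordinates $k$ and $l$. So $I_\alpha$ is a smooth function of these coefficients on the open set where $\Sigma$ is positive definite. Extend this function by zero and evaluate it at $(\tilde\tau_n^{kl})_{k<l}$. If $a>4$, choose $\varepsilon$ with $4+9\varepsilon\le a$. Lemma 5(a) and local Lipschitz continuity give strong consistency and the required stability.

For the converse, take standard normal marginals, let $\Sigma_{12}=r\in[1/4,1/2]$, and set the other correlations to zero. The Fisher information for $r$ is bounded, and
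$$\frac{dI_\alpha}{dr}=\frac r{1-r^2}-\frac{(1-\alpha)r}{1-(1-\alpha)^2r^2}>0.$$
Reparametrizing by $I_\alpha$ gives a regular curve, so Theorem 1 excludes $a\le4$. □

*Proof of Theorem 3.* The converse follows from (1). For the direct statement, take $\varepsilon=1/12$. For $n\ge3$, let $k_n=\lceil n/\log^2n\rceil$, and let $S'_n$ be the lower median of the values of $S_{k_n}$ over all subsamples of size $k_n$.

Fix $P$ and put $k=k_{n+1}$. Call a subsample of size $k$ *inaccurate* if its estimate has error greater than $k^{-\rho}\log^\varepsilon k$. For large $n$ this has probability at most $1/8$. By Hoeffding's (1963) inequality for U-statistics, the fraction of inaccurate subsamples of $\mathbf X_{1:n}$ exceeds $1/4$ with probability at most $\exp(-\lfloor n/k\rfloor/32)$. This is summable in $n$.

Only a fraction $k/(n+1)\to0$ of the subsamples of $(\mathbf X_{1:n},\mathbf y)$ contain $\mathbf y$. Hence, almost surely,
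$$\sup_{\mathbf y}\big|S'_{n+1}(\mathbf X_{1:n},\mathbf y)-I_\alpha(P)\big|=O(n^{-\rho}\log^{2\rho+\varepsilon}n).$$
Apply Lemma 5(b) to $S'$ with $A_j=2^{j(1/2-\rho)}j^{2\rho+1+3\varepsilon}$. □

**Discussion** Permutation invariance is what forces the factor $\log^4n$. Without it, one can interpolate linearly from $\tau_{2^{j-1}}$ to $\tau_{2^j}$ as $n$ runs from $2^j$ to $2^{j+1}$, computing both on initial segments of the sample. The law of the iterated logarithm then gives $\Delta_n=O(n^{-3/2}\sqrt{\log\log n})$.

### 4.3 Arbitrary densities

We now drop all smoothness assumptions, as in the consistency theorem for REGO.

**Theorem 4.** *Let $d\ge2$ and $\alpha>0$, and suppose that $\delta_n\ge n^{-\beta}$ for some $\beta<3/2$ and all large $n$.*

*(a) If $\sum\delta_n=\infty$, some rank-based estimator is strongly consistent and $\delta_n$-stable on the model of all densities with $I_\alpha<\infty$.*

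*(b) If $\sum\delta_n<\infty$, no estimator is consistent and $\delta_n$-stable, even on the copula densities with values in $[1/2,2]$.*

Thus $1/(n\log n)$ is attainable and $1/(n\log^{1.01}n)$ is not. Part (b) rests on the absence of a universal convergence rate, a phenomenon that Antos and Kontoyiannis (2001) established for discrete functionals.

*Proof.* (a) For $k\ge2$, divide $(0,1]^d$ into $k^d$ equal cubes. Given a probability vector $(p_B)$ on the cubes, form the density equal to $(1-1/k)k^dp_B+1/k$ on $B$. Let $\Psi_k(p)$ be the result of substituting this density for $c$ in the formula for $I_\alpha$. The density lies in $[1/k,k^d]$, so the Lipschitz constant of $\Psi_k$ is at most polynomial in $k$.

Let $s^{(k)}$ be $\Psi_k$ of the copula masses of the cubes. The corresponding densities converge to $c$ in $L^1$, and this implies $s^{(k)}\to I_\alpha(P)$. Indeed, for $\alpha<1$ we have $|\int f^\alpha-\int g^\alpha|\le\|f-g\|_1^\alpha$. For $\alpha\ge1$, Jensen's inequality gives $s^{(k)}\le I_\alpha(P)$, and Fatou's lemma gives the matching lower limit.

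Let $S^{(k)}$ be $\Psi_k$ of the cube frequencies of the normalized ranks. By the Dvoretzky–Kiefer–Wolfowitz inequality, almost surely the normalized ranks of $\mathbf X_{1:n}$ are within $C\sqrt{\log n/n}$ of the true marginal transforms for all large $n$. This remains true after any point is added. Up to that one point, each cube count therefore lies between the counts of the transformed sample in two nonrandom boxes. Since the marginals are uniform, the masses of these boxes are within $C\sqrt{\log n/n}$ of the mass of the cube.

Hoeffding's inequality and a union bound now show that the left side of (10) is almost surely $O(2^{-j/2}j^{q})$, uniformly in $k\le j+4$. Here $q$ depends only on $d$ and $\alpha$. Take $A_j=j^{q+2}$.

Rescale $(\delta_n)$ within each dyadic block to obtain $\delta'_n\le\delta_n$ whose block sum is the minimum of 1 and the original block sum. Then $\lambda_n=2+\sum_{m<n}\delta'_m$ tends to infinity, and $\lambda_{2^j}\le j+2$. Define
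$$T_n=\sum_{k\ge2}(1-|\lambda_n-k|)_+\,\tilde S^{(k)}_n.$$
The weights sum to one. For $2^j\le n\le2^{j+1}$ they are supported on $\mathcal K_j=\{k\ge2:|k-\lambda_{2^j}|\le2\}$.

By Lemma 5(b), the estimates with $k\in\mathcal K_j$ converge uniformly to $I_\alpha(P)$ almost surely. So $T$ is strongly consistent. The same lemma bounds their sensitivities by $O(n^{-3/2}\log^{q+7}n)=O(\delta_n)$. Each weight changes by at most $\delta_n$ between $n$ and $n+1$, and therefore $\Delta_n(T)=O(\delta_n)$.

(b) The copula densities with values in $[1/2,2]$ are complete in $L^1$. Suppose $T$ is consistent and $\delta_n$-stable on them. By Lemma 1 and (1), there are an open set $\mathcal U$ of these densities and numbers $r_n\to0$ such that
$$P_c(|T_n-I_\alpha(c)|\le r_n)\ge0.99\qquad(c\in\mathcal U,\ n\ge N).\tag{11}$$
By averaging over a grid and mixing with the uniform density, we find $c_0\in\mathcal U$ that is constant on the cubes of a grid and has values in $(1/2,2)$.

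Refine that grid. On each small cube $B$, let $g_B$ be the product of the $\pm1$-valued Haar functions in the first two coordinates, and let $g_B=0$ elsewhere. For signs $\sigma_B$, put
$$c_\sigma=c_0\Big(1+u\sum_B\sigma_Bg_B\Big).$$
These are copula densities. For a small $u>0$, chosen independently of the refinement, all of them lie in $\mathcal U$. Each cube is split equally between the factors $1+u$ and $1-u$. Hence $I_\alpha(c_\sigma)-I_\alpha(c_0)$ is a number $\zeta>0$ that depends only on $u$ and $\alpha$.

Fix $n\ge N$ with $2r_n<\zeta$. Averaged over independent uniform signs, $c_\sigma^{\otimes n}$ equals $c_0^{\otimes n}$ whenever the $n$ points lie in distinct small cubes. So the total variation distance between these two laws tends to zero as the grid is refined. By (11), however, the event $|T_n-I_\alpha(c_0)|\le r_n$ has probability at least $0.99$ under $c_0$ and at most $0.01$ under every $c_\sigma$. This is a contradiction. □

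## 5 Discussion and conclusion

The limits of almost sure stability are set by attainable convergence rates, with an additional cost for permutation invariance in regular models. The order $1/n$ plays no special role.

It does play one in expectation. Let $T$ be bounded, and let $P$ and $Q$ have densities $p$ and $q$. Differentiating along $P_t=(1-t)P+tQ$ gives
$$|\mathbb E_QT_{n+1}-\mathbb E_PT_{n+1}|\le(n+1)\|q-p\|_1\int_0^1\mathbb E_{P_t}\Delta_n\,dt.$$
If $T$ is consistent at $P$ and $Q$ and their informations differ, the integral is at least of order $1/n$. Our estimators concentrate this unavoidable sensitivity on configurations that almost every sample path visits only finitely often. The time of the last visit can be very large, and we claim no practical gain in robustness. Rather, the construction shows that an almost sure bound on $\Delta_n$ is weak evidence of robustness unless a bound in expectation or in the worst case accompanies it.

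Two questions remain. Theorem 2 fixes the power of $\log n$ but not the iterated logarithmic factors. We also do not know how much of the logarithmic loss in Theorem 3 is necessary in nonparametric models.

## References

Acharya, J., Kamath, G., Sun, Z., and Zhang, H. (2018). INSPECTRE: Privately estimating the unseen. arXiv:1803.00008.

Antos, A. and Kontoyiannis, I. (2001). Convergence properties of functional estimates for discrete distributions. *Random Structures & Algorithms*, 19:163–193.

Bobkov, S. G. and Götze, F. (1999). Discrete isoperimetric and Poincaré-type inequalities. *Probability Theory and Related Fields*, 114:245–277.

Callaert, H. and Janssen, P. (1978). The Berry–Esseen theorem for U-statistics. *Annals of Statistics*, 6:417–421.

Chakraborty, A., Luo, Y., and Barber, R. F. (2026). Stability and accuracy trade-offs in statistical estimation. arXiv:2601.11701.

Hoeffding, W. (1963). Probability inequalities for sums of bounded random variables. *Journal of the American Statistical Association*, 58:13–30.

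Impagliazzo, R., Lei, R., Pitassi, T., and Sorrell, J. (2022). Reproducibility in learning. In *Proc. STOC*.

Iverson, V., Kamath, G., Mouzakis, A., and Smith, A. (2026). Robust statistical estimators with bounded empirical sensitivity. arXiv:2605.21860.

Pál, D., Póczos, B., and Szepesvári, C. (2010). Estimation of Rényi entropy and mutual information based on generalized nearest-neighbor graphs. In *Proc. NIPS*. arXiv:1003.1954.

Póczos, B., Kirshner, S., and Szepesvári, C. (2010). REGO: Rank-based estimation of Rényi information using Euclidean graph optimization. In *Proc. AISTATS*, JMLR W&CP 9.

Singh, S. and Póczos, B. (2017). Nonparanormal information estimation. In *Proc. ICML*. arXiv:1702.07803.

Talagrand, M. (1993). Isoperimetry, logarithmic Sobolev inequalities on the discrete cube, and Margulis' graph connectivity theorem. *Geometric and Functional Analysis*, 3:295–314.
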